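\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\title{\bf The gap between the Levenshtein and Delsarte bounds near the Plotkin point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\begin{abstract}
We compare the Levenshtein bound $L_q(n,d)$ with the optimum $\LP_q(n,d)$ of Delsarte's linear program. Here $q$ is fixed, $n\to\infty$, the number $j=(q-1)n-qd$ is positive and $o(n)$, and $d$ is even if $q=2$. Put $\lambda=j^4/(16(q-1)^2n^3)$. When $\lambda$ has a finite positive limit, we determine $\LP_q(n,d)$ up to a factor $1+o(1)$ in terms of an extremal problem for power series. When $\lambda\to\infty$, we prove that $\ln(L_q/\LP_q)=(1+o(1))\lambda+O(\ln n)$. It follows that the refinements of Boyvalenkov, Danev and Stoyanova are not optimal throughout any fixed range of relative distances reaching below $1-1/q$. For every $q$ we also improve the first MRRW rate bound at relative distances slightly below $1-1/q$. The leading term of this improvement is the best that Delsarte's program allows.
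\end{abstract}

\maketitle

\section{Introduction}

Denote by $H(n,q)$ the set of words of length $n$ over an alphabet of size $q$, with the Hamming distance. Let $A_q(n,d)$ be the largest size of a code in $H(n,q)$ whose minimum distance is at least $d$. Delsarte \cite{Del} bounded $A_q(n,d)$ by the optimum $\LP_q(n,d)$ of a linear program. Explicit feasible solutions were found by McEliece, Rodemich, Rumsey and Welch (MRRW) \cite{MRRW} and sharpened by Levenshtein \cite{Lev95,Lev}, whose bound we write as $L_q(n,d)$. Thus
\[
A_q(n,d)\le \LP_q(n,d)\le L_q(n,d).
\]
We ask how much is lost in the second inequality when $d/n$ is close to the Plotkin point $1-1/q$, and we measure the deviation from this point by
\[
j:=(q-1)n-qd .
\]

Boyvalenkov and Danev \cite{BD} gave test functions which decide whether $L_q(n,d)$ can be improved by polynomials of higher degree. Boyvalenkov, Danev and Stoyanova \cite{BDS} kept the degree and replaced each double zero of the Levenshtein polynomial by two consecutive distances. They conjectured \cite[Conjecture 3.1]{BDS} that for $q\ge3$ this refinement solves the linear program as soon as $d/n$ exceeds a constant depending on $q$. For $q=2$, the computations of Barg and Jaffe \cite{BJ} also show a very small loss at large distances.

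Lower bounds on $\LP_2(n,d)$ were proved by Samorodnitsky \cite{Sam} and Navon--Samorodnitsky \cite{NS}. In 2026 the binary MRRW bounds were improved exponentially in \cite{OAI} (see also \cite{Barg}) and by Alrabiah and Guruswami \cite{AG}. Salmon \cite{Sal} then determined the exponential rate of $\LP_2(n,d)$, using potential theory for the lower bound. The paper \cite{AG} also has a $q$-ary framework, but claims no improvement for $q>2$. A formula for the rate leaves a factor $e^{o(n)}$ undetermined, so it does not separate the two bounds when $j=o(n)$.

We treat every fixed $q$, with $d$ even if $q=2$, in the range where $j=o(n)$ and $j$ is at least of order $n^{3/4}$. The answer is governed by $\lambda=j^4/(16(q-1)^2n^3)$. If $\lambda$ has a finite positive limit, we find $\LP_q(n,d)$ up to a factor $1+o(1)$. For all but a vanishing proportion of these distances,
\[
\LP_q(n,d)=(\Phi_q(\lambda)+o(1))\,L_q(n,d),
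\]
where $\Phi_q$ is the value of an extremal problem which does not involve $n$. In the binary case
\begin{equation}\label{poisson}
\Phi_2(\lambda)=\inf_{\ell\ge0}\ \inf_{x_1,\dots,x_\ell\in\mathbb Z_{\ge0}}\ \lambda^{-2\ell}\,\mathbb E\prod_{i=1}^{\ell}(X-x_i)(X-x_i-1),
\end{equation}
where $X$ is a Poisson variable of mean $\lambda$. So the pairs of consecutive zeros from \cite{BDS} reappear, this time among the Krawtchouk coefficients. If $\lambda\to\infty$, we prove that
\[
\ln\bigl(L_q(n,d)/\LP_q(n,d)\bigr)=(1+o(1))\lambda+O(\ln n).
\]
Both results consist of upper bounds for codes and matching lower bounds for the linear program, with no restriction on the degree. In particular, the conjecture of \cite{BDS} fails for every constant below $1-1/q$.

Section 2 collects estimates for Krawtchouk polynomials and the Levenshtein bound. In Section 3 we introduce the limit problem and state the main theorems. The improving polynomials are constructed in Section 4, and their asymptotic optimality is proved in Section 5. Section 6 contains values of $\Phi_q$, including the point where it drops below $1$.

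\section{Preliminaries}

Throughout, $q$ is fixed, $n\to\infty$ along an arbitrary sequence, and $d$ is even if $q=2$. (Recall that $A_2(n,2e-1)=A_2(n+1,2e)$.) The letters $c$ and $C$ stand for positive constants independent of $n$.

\subsection{Krawtchouk polynomials and the linear program}

Put
\[
b=\frac1{q-1},\qquad a=1-b,\qquad \varphi(z)=az+bz^2,\qquad r_l=(q-1)^l\binom nl .
\]
To a distance $x$ we attach the inner product $t(x)=1-(1+b)x/n\in[-b,1]$, which vanishes at the Plotkin point. We set $s=t(d)=bj/n$. The Krawtchouk polynomials $K_l$ and their normalizations $Q_l$ are given by
\[
K_l(x)=\sum_i(-1)^i(q-1)^{l-i}\binom xi\binom{n-x}{l-i}=r_lQ_l(t(x)).
\]
The $Q_l$ are orthogonal for the measure $\mu$ with mass $r_x/q^n$ at $t(x)$. All integrals are taken against $\mu$. We write $[f]_l$ or $f_l$ for the coefficient of $Q_l$ in $f$, and $f\succeq0$ if all these coefficients are non-negative. Then $\LP_q(n,d)$ is the minimum of $f(1)/f_0$ over the polynomials of degree at most $n$ such that

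(A1) $f(t(x))\le0$ for $x=d,d+1,\dots,n$;

(A2) $f\succeq0$ and $f_0>0$.

The monic polynomials $p_l=\pi_lQ_l$, where $\pi_l=\prod_{i<l}(1-i/n)$, satisfy
\begin{equation}\label{rec}
tp_l=p_{l+1}+\alpha_lp_l+\beta_lp_{l-1},\qquad \alpha_l=\frac{al}n,\quad \beta_l=\frac{bl}n\Bigl(1-\frac{l-1}n\Bigr).
\end{equation}
Their squared norms are $h_l=\beta_1\cdots\beta_l=\pi_l^2/r_l$. We denote by $z_l$ the smallest zero of $K_l$, so that $\xi_l=t(z_l)$ is the largest zero of $p_l$.

For $i+i'\le n$ we have the product formula
\begin{equation}\label{prod}
p_ip_{i'}=\sum_{v+w\le\min(i,i')}E_{i,i'}(v,w)\,Q_{i+i'-v-2w},
\end{equation}
\[
E_{i,i'}(v,w)=\frac{n!\,i!\,i'!\;n^{-i-i'}\,a^vb^w}{v!\,w!\,(i-v-w)!\,(i'-v-w)!\,(n-i-i'+v+w)!}.
\]
Indeed, $Q_i$ is the average of the characters of $\mathbb Z_q^n$ of weight $i$. The supports of two random characters meet in a hypergeometric number $v+w$ of positions, and each of these positions cancels with probability $b$.

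\subsection{Three estimates}

\begin{lemma}\label{asym}
For real $\gamma$, the zeros of $p_l+\gamma p_{l-1}$ are real and have modulus at most $3\sqrt{l/n}+|\gamma|$. On polynomials of degree at most $l<n$, multiplication by $t$ has $L^2(\mu)$-norm at most $3\sqrt{(l+2)/n}$. If $l=o(n)$, $\gamma=o(1)$ and $\rho>0$ is fixed, then
\begin{equation}\label{logp}
\ln\frac{p_l(t)+\gamma p_{l-1}(t)}{t^l}=-\frac{l^2}{2n}\varphi(1/t)+o\Bigl(1+\frac{l^2}n\Bigr)
\end{equation}
uniformly for complex $|t|\ge\rho$. If in addition $l\to\infty$, then $\xi_l\sim2\sqrt{bl/n}$.
\end{lemma}

\begin{proof}
The zeros are the eigenvalues of the tridiagonal matrix $J$ with diagonal $\alpha_0,\dots,\alpha_{l-2},\alpha_{l-1}-\gamma$ and off-diagonal entries $\sqrt{\beta_i}$. Its row sums give the first two assertions and the upper estimate for $\xi_l$. For the lower estimate use a test vector which is constant on the last $\lfloor\sqrt l\rfloor$ coordinates and zero elsewhere.

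The left side of \eqref{logp} equals $-\sum_{i\ge1}\operatorname{tr}(J^i)/(it^i)$. Up to $o(1+l^2/n)$ we have $\operatorname{tr}J=al^2/(2n)$ and $\operatorname{tr}J^2=bl^2/n$. The other terms contribute $O(\|J\|\operatorname{tr}J^2)$.
\end{proof}

\begin{lemma}\label{high}
{\rm (a)} If $l\le n/2$, then $|Q_l(t)|\le(2|t|+6\sqrt{l/n})^l$.

{\rm (b)} For every $\delta>0$ there is $c>0$ such that $|Q_l(t(x))|\le e^{-cl}$ for all integers $x\in[\delta n,(1-\delta)n]$. Here $l\le n$ if $q\ge3$, and $l\le n/2$ if $q=2$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{asym} and $\pi_l\ge2^{-l}$. For (b), write $Q_l(t(x))=\mathbb E(-b)^{|S\cap X|}$, where $X$ is a fixed $x$-set and $S$ is a random $l$-set.

If $q\ge3$, then $b\le1/2$. Each of the first $\lceil\delta l/2\rceil$ elements of $S$ lies in $X$ with conditional probability at least $\delta/2$, and the bound follows.

If $q=2$, choose $l$ disjoint pairs at random and then one element from each. The conditional expectation vanishes when $X$ splits some pair. Each of the first $\lceil\delta l/2\rceil$ pairs is split with conditional probability at least $\delta^2/2$.
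\end{proof}

The next statement comes from the classical telescoping of Tur\'an determinants.

\begin{lemma}\label{ric}
Let $k=o(n)$ and $y=p_k/p_{k-1}$. Uniformly over the real $t$ which are not poles of $y$,
\[
y'=\frac{h_{k-1}}{p_{k-1}^2}\sum_{l<k}\frac{p_l^2}{h_l}=(1+o(1))\,\frac nb\,\bigl(y^2-(t-\alpha_{k-1})y+\beta_k\bigr).
\]
\end{lemma}

\begin{proof}
The first equality is the Christoffel--Darboux formula. Put $T_0=0$ and $T_l=(p_l^2-p_{l+1}p_{l-1})/h_{l-1}$. By \eqref{rec},
\[
T_{l+1}-T_l=\frac bn\Bigl(1-\frac{2l}n\Bigr)\frac{p_l^2}{h_l}+\frac an\cdot\frac{p_{l+1}p_l}{h_l}.
\]
Sum over $l<k$ and move the last mixed term to the left. The left side becomes $(y^2-(t-\alpha_{k-1})y+\beta_k)p_{k-1}^2/h_{k-1}$. By the Cauchy--Schwarz inequality, the other mixed terms have total modulus at most $n^{-1}\sqrt{k/n}\sum_{l<k}p_l^2/h_l$.
\end{proof}

\subsection{The Levenshtein bound}

We use the following facts from \cite[Sections 5 and 6.2]{Lev}, rewritten in our variable $t$. Let $t_k^{1,0}$ be the largest zero of $\sum_{i\le k}r_iQ_i$, and let $t_{k-1}^{0,1}$ be the largest zero of $p_k+b(1-\frac{k-1}n)p_{k-1}$. The bound $L_q$ increases with $s$ and equals $\sum_{i\le k}r_i$ at $s=t_k^{1,0}$. The interval where it comes from a polynomial of degree $2k-1$ contains every $s$ with $t_{k-1}^{0,1}<s<t_k^{1,0}$, and there
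\begin{equation}\label{lev}
L_q(n,d)=\sum_{i<k}r_i-\frac{r_k}{K_k(d)}\sum_{i<k}K_i(d).
\end{equation}
For an index $k$ with $s>\xi_{k-1}$ we put
\begin{equation}\label{gam}
\gamma=-p_k(s)/p_{k-1}(s),\qquad u_n=\gamma/\beta_k .
\end{equation}

\begin{lemma}\label{param}
Let $j\ge cn^{3/4}$ and $j=o(n)$.

{\rm (a)} If $\xi_{k-1}<s\le\xi_k$, then $\ln L_q(n,d)=\ln r_k+O(\ln n)$.

{\rm (b)} If moreover $\min_l|d-z_l|\to\infty$, then $\gamma\to0$, $u_n\to\infty$, the Levenshtein polynomial has degree $2k-1$ for large $n$, and $L_q(n,d)\sim r_k/u_n$.

{\rm (c)} If instead $k$ is such that $q(d-z_k)\to u\in\mathbb R$, then $s>\xi_{k-1}$ for large $n$, and $u_n\to u$.

In all cases $k=o(n)$ and $k^2/n\sim j^4/(16(q-1)^2n^3)$.
\end{lemma}

\begin{proof}
The last assertion follows from the asymptotics and the monotonicity of $\xi_l$.

Move $t$ away from $\xi_k$, where $y=0$. By Lemma \ref{ric}, $y'\sim k$ as long as $y=O(\beta_k)$. Also $\xi_k-s=qb(d-z_k)/n$. This proves (c). It also shows that $s>\xi_{k-1}$ and $u_n=O(1)$ imply $d-z_k=O(1)$. Hence $u_n\to\infty$ in (b). If $\gamma\ge c$ along a subsequence, then
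\[
p_{k-1}(s)/p_{k-2}(s)=\beta_{k-1}/(s-\alpha_{k-1}+\gamma)=O(\beta_{k-1}),
\]
and $d-z_{k-1}=O(1)$ in the same way. Hence $\gamma\to0$ in (b).

Since $K_i(d)=\pi_ip_i(s)/h_i$, the recurrence gives $0<K_{i-1}(d)/K_i(d)\le2(s+|\gamma|)$ for $1\le i<k$. So $\sum_{i<k}K_i(d)\sim K_{k-1}(d)$ whenever $\gamma\to0$. In (b) we have $K_k(d)\sim-u_nK_{k-1}(d)$, whence $s<t_k^{1,0}$. Also $s>t_{k-1}^{0,1}$, because $\gamma\to0$. As $\sum_{i<k}r_i\sim\gamma r_k/u_n$, formula \eqref{lev} gives (b).

Finally, apply the same estimate at the point $z_k$ in place of $d$. There $K_k=0$ and $K_{k+1}/K_{k-1}\to-\infty$, so $\xi_k<t_{k+1}^{1,0}$. Clearly $t_{k-1}^{1,0}<\xi_{k-1}$, and (a) follows by monotonicity.
\end{proof}

\section{Our improvement -- a factor taken from a limit problem}

We keep the double zeros of the MRRW polynomial $(p_k+\gamma p_{k-1})^2/(t-s)$ and multiply it by a factor $g(t)$. If $k^2/n\to\lambda$, then \eqref{logp} shows that $p_k^2/p_{2k}$ tends to $e^{\lambda\varphi(1/t)}$. The positive coefficients of this series leave room for negative coefficients in $g$.

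Let $\lambda>0$. We call a real power series $g(t)=\sum_{i\ge0}g_it^i$ with $\|g\|_1:=\sum|g_i|<\infty$ \emph{$\lambda$-admissible} if

(B1) $g(t)\ge0$ for $t\in[-b,0]$;

(B2) the expansion $g(t)e^{\lambda\varphi(1/t)}=\sum_{r\in\mathbb Z}c_r(g)t^r$ has $c_r(g)\ge0$ for every $r$.

\noindent Taking infima over the $\lambda$-admissible $g$ with positive denominator, we define
\[
\Phi_q(\lambda)=\inf\frac{g(1)}{g(0)},\qquad \Lambda_q(\lambda,u)=\inf\frac{g(1)}{ug(0)+g'(0)}\quad(u\in\mathbb R).
\]
Both numbers are positive, since $\|g\|_1\le e^{2\lambda}g(1)$. Both are finite, as $g=(t+\varepsilon)^2$ with small $\varepsilon>0$ shows.

\begin{theorem}\label{main1}
Let $q\ge2$ be fixed, $d$ be even if $q=2$, $j>0$, and
\[
\frac{j^4}{16(q-1)^2n^3}\to\lambda\in(0,\infty).
\]

{\rm (a)} If $\min_l|d-z_l|\to\infty$, then
\[
\LP_q(n,d)=(\Phi_q(\lambda)+o(1))\,L_q(n,d).
\]
Moreover, feasible polynomials whose degree does not exceed that of the Levenshtein polynomial give no bound below $(1-o(1))L_q(n,d)$.

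{\rm (b)} If $q(d-z_k)\to u\in\mathbb R$ for some $k=k(n)$, then
\[
\LP_q(n,d)=(\Lambda_q(\lambda,u)+o(1))\,(q-1)^k\binom nk .
\]
\end{theorem}

Every sequence of distances in this range has a subsequence covered by (a) or (b). The range $0<j\le Cn^{3/4}$ contains only $O(\sqrt n)$ of the points $z_l$, so (a) applies to almost all distances.

\begin{theorem}\label{main2}
Let $q\ge2$ be fixed, $d$ be even if $q=2$, $j/n^{3/4}\to\infty$ and $j/n\to0$. If $z_k\le d<z_{k-1}$, then
\begin{equation}\label{logLP}
\ln\LP_q(n,d)=\ln r_k-(1+o(1))\frac{k^2}n+O(\ln n).
\end{equation}
Equivalently,
\[
\ln\frac{L_q(n,d)}{\LP_q(n,d)}=(1+o(1))\frac{j^4}{16(q-1)^2n^3}+O(\ln n).
\]
\end{theorem}

The equivalence follows from Lemma \ref{param}. We derive two consequences before turning to the proofs.

\begin{corollary}\label{conj}
Let $q\ge3$ and $\delta_0<1-1/q$. For every large $n$ there is $d>\delta_0n$ for which the refinement of \cite{BDS} does not give $\LP_q(n,d)$.
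\end{corollary}

\begin{proof}
The refinement has the degree of the Levenshtein polynomial. Apply Theorem \ref{main1}(a) with $\Phi_q(\lambda)<1$, which holds for large $\lambda$ by Lemma \ref{lag} below.
\end{proof}

Let $H_q$ be the $q$-ary entropy function and $\kappa=(\sqrt{(q-1)(1-\delta)}-\sqrt\delta)^2/q$. The first MRRW bound on the rate at relative distance $\delta$ is $H_q(\kappa)$.

\begin{corollary}\label{rate}
Fix $q\ge2$. The upper and lower limits of $n^{-1}\log_q\LP_q(n,d)$ as $n\to\infty$ and $d/n\to\delta$ are both equal to
\[
H_q(\kappa)-(1+o(1))\frac{\kappa^2}{\ln q}\qquad\text{as }\delta\uparrow1-\frac1q .
\]
\end{corollary}

\begin{proof}
By monotonicity in $d$ we may take $d$ even. For fixed $\delta$ one has $k/n\to\kappa$ (see \cite[Section 6.2]{Lev}). Suppose that the assertion fails along a sequence $\delta_i\uparrow1-1/q$. Choose offending lengths $n=n_i$ so large that $k/n\sim\kappa$, $\ln n=o(n\kappa^2)$ and $n^{-1}\log_qr_k=H_q(\kappa)+o(\kappa^2)$. This contradicts \eqref{logLP}.
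\end{proof}

For $q=2$ the rate is known at every $\delta$ from \cite{Sal}, so the interest of Corollary \ref{rate} lies in the case $q\ge3$.

We now prepare the factors $g$. Write $e^{\lambda\varphi(z)}=\sum e_iz^i$, and let $\Theta_r$ be the polynomial part of $t^re^{-\lambda\varphi(1/t)}$. Then $\|\Theta_r\|_1\le e^\lambda$ and $c_{r'}(\Theta_r)=\delta_{rr'}$ for $r,r'\ge0$. For every $g$ with $\|g\|_1<\infty$ we have
\begin{equation}\label{theta}
g=\sum_{r\ge0}c_r(g)\Theta_r,\qquad c_{-x}(g)=\sum_{i\ge0}g_ie_{x+i}\quad(x\ge0).
\end{equation}

\begin{lemma}\label{dense}
Every $\lambda$-admissible series is a limit, in the norm $\|\cdot\|_1$, of polynomials $g$ such that $g>0$ on $[-b,0]$, $c_r(g)>0$ for all $r\le\deg g$, and $g'(0)>0$ if $q=2$.
\end{lemma}

\begin{proof}
Let $g^*$ be admissible. If $q=2$, its odd part is non-negative on $(0,1)$ by (B2), so $g^*_1\ge0$. The recurrence
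\begin{equation}\label{erec}
(i+1)e_{i+1}=a\lambda e_i+2b\lambda e_{i-1}
\end{equation}
gives $e_{x+i}\le C\max(e_x,e_{x+1})$ for all $x,i\ge0$. Hence $|c_{-x}(h)|\le C\|h\|_1\,c_{-x}(t+2)$ for any series $h$, and $c_{-x}(t+2)>0$. Put
\[
g=\varepsilon(t+2)+\sum_{r=0}^R\bigl(c_r(g^*)+R^{-2}\bigr)\Theta_r .
\]
Then $c_r(g)>0$ for $0\le r\le R$. Also $g=g^*+\varepsilon(t+2)+h$, where $\|h\|_1\to0$ as $R\to\infty$. So for each $\varepsilon>0$ all the conditions hold when $R$ is large.
\end{proof}

\begin{lemma}\label{lag}
For every $\lambda>0$ there is a $\lambda$-admissible polynomial $g$ of degree at most $4\lambda$ with $g(0)=1$ and $g(1)\le C(1+\lambda)e^{-\lambda}$, all of whose zeros are non-real and of modulus $1$. Here $C$ is absolute. Moreover,
\[
e^{-\lambda}\le\Phi_q(\lambda)\le C(1+\lambda)e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
For $\tau>0$ let $\ell=\lfloor\tau\rfloor$, let $\mathcal L_\ell$ be the Laguerre polynomial, and put
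\[
\Omega_\tau(t)=\ell!\,\tau^{-\ell}\,t^\ell\,\mathcal L_\ell\bigl(\tau(2-t-1/t)\bigr),\qquad\Omega_0=1 .
\]
Then $\Omega_\tau(0)=1$ and $\Omega_\tau(1)=\ell!\tau^{-\ell}\le C\sqrt{1+\tau}\,e^{-\tau}$. The zeros of $\mathcal L_\ell$ lie in $(0,4\ell)$, so those of $\Omega_\tau$ are non-real and of modulus $1$.

The monic Charlier polynomials are defined by $\sum_i\mathcal C_i(x)z^i/i!=e^{-\tau z}(1+z)^x$. Compare the coefficients of $(zz')^\ell$ in
\[
\sum_{x\ge0}\frac{(\tau/t)^x}{x!}e^{-\tau(z+z')}(1+z)^x(1+z')^x=\exp\Bigl(\frac\tau t\bigl(1+(1-t)(z+z')+zz'\bigr)\Bigr).
\]
This gives the classical identity
\[
\Omega_\tau(t)e^{\tau/t}=(t/\tau)^{2\ell}\sum_{x\ge0}\mathcal C_\ell(x)^2\frac{(\tau/t)^x}{x!},
\]
whose coefficients are non-negative. So $g=\Omega_{a\lambda}(t)\Omega_{b\lambda}(t^2)$ is as required.

For any admissible $g$ and $|t|=1$ we have $|g(t)e^{\lambda\varphi(t)}|=|g(t)e^{\lambda\varphi(1/t)}|\le e^\lambda g(1)$. The maximum principle gives $g(0)\le e^\lambda g(1)$.
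\end{proof}

\section{The improving polynomials}

\subsection{Tools for checking condition (A2)}

We use separate arguments for the high and the low Krawtchouk coefficients. The first two lemmas serve for the high ones.

\begin{lemma}\label{quot}
If the quotient in the division of $f$ by $p_l$ has non-negative coefficients as a polynomial in $t$, then $f_l\ge0$.
\end{lemma}

\begin{proof}
The remainder is orthogonal to $p_l$, and $\int t^ip_l^2\ge0$ by \eqref{rec}.
\end{proof}

\begin{lemma}\label{expo}
Let $\ell_1,\ell_2,\dots$ be real, with $\ell_1>0$ and $|\ell_i|\le\ell_1\theta^{i-1}$ for some $\theta>0$ and all $i\ge2$. Then the coefficient $m_x$ of $z^x$ in $\exp(\sum_i\ell_iz^i/i)$ is positive for $x\le\ell_1/(6\theta)$.
\end{lemma}

\begin{proof}
We show by induction that $m_x\ge4\theta m_{x-1}$. Indeed,
\[
xm_x=\sum_{i=1}^x\ell_im_{x-i}\ge\ell_1m_{x-1}\Bigl(1-\sum_{i\ge1}4^{-i}\Bigr)=\tfrac23\ell_1m_{x-1}.\qedhere
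\]
\end{proof}

Now let $k\ge c\sqrt n$, $k=o(n)$ and $\lambda_n=k^2/n$. Let $s_0>\xi_{k-1}$ be such that both $s_0$ and $\gamma=-p_k(s_0)/p_{k-1}(s_0)$ tend to $0$. With $\gamma_\pm=\max(\pm\gamma,0)$, put
\[
P=p_k+\gamma p_{k-1},\qquad D=\frac P{t-s_0},\qquad W=(p_k+\gamma_+p_{k-1})D .
\]
By the Christoffel--Darboux formula, $D=\sum_{i<k}\eta_ip_i$ with
\[
\eta_i=\frac{h_{k-1}p_i(s_0)}{h_ip_{k-1}(s_0)}>0,\qquad\eta_{k-1}=1,\qquad\eta_{k-2}=s_0-\alpha_{k-1}+\gamma .
\]
In view of \eqref{prod},
\begin{equation}\label{Wlow}
W\succeq p_kp_{k-1}+\eta_{k-2}\,p_kp_{k-2}+\gamma_+p_{k-1}^2\succeq0 .
\end{equation}

\begin{lemma}\label{low}
For every $\delta\in(0,1)$ there is $B$ such that the following hold for large $n$.

{\rm (a)} $[t^iW]_l\le\delta^{i-1}[(1+t)W]_l$ whenever $i\ge0$ and $0\le l\le2k-B\lambda_n-i$.

{\rm (b)} If $q\ge3$, $\lambda_n=O(1)$ and $\gamma_-=O(\beta_k)$, then $[tW]_l\le\delta[W]_l$ for $1\le l\le2k-B\lambda_n$.
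\end{lemma}

\begin{proof}
We have $tW=p_k^2+Z$, where $Z=s_0W+(\gamma+\gamma_+)p_kp_{k-1}+\gamma_+^2p_{k-1}^2$. By \eqref{Wlow}, $|[Z]_l|\le o(1)[W]_l$ uniformly in $l$.

(a) In the identity
\[
t^2W=p_{k+1}p_k+\alpha_kp_k^2+\beta_kp_kp_{k-1}+tZ
\]
the last three terms have coefficients of modulus $o(1)[(1+t)W]_l$. Consider a non-zero term $E_{k+1,k}(v,w)$ of \eqref{prod} which contributes to an index $l\le2k-B\lambda_n$. Then $\max(v,w)\ge B\lambda_n/3$. For $w\ge1$ and $v\ge1$, respectively,
\[
\frac{E_{k+1,k}(v,w)}{E_{k,k-1}(v,w-1)}\le\frac{2\lambda_n}w,\qquad\frac{E_{k+1,k}(v,w)}{E_{k,k}(v-1,w)}\le\frac{2\lambda_n}v .
\]
Both comparisons are injective and preserve $l$. Therefore
\[
[p_{k+1}p_k]_l\le\frac6B\,[p_kp_{k-1}+p_k^2]_l\le\frac{12}B\,[(1+t)W]_l .
\]
For large $B$ we obtain $[t^2W]_l\le\frac12\delta^2[(1+t)W]_l$ for $l\le2k-B\lambda_n$. Multiplication by $t$ has non-negative coefficients and moves indices by at most one. So $[t^{i+2}W]_l\le\frac12\delta^2[(t^i+t^{i+1})W]_l$ for $l\le2k-B\lambda_n-i$, and (a) follows by induction.

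(b) Here $\eta_{k-2}\ge cn^{-1/4}$. Fix a large $Y$ and consider a term $E_{k,k}(v,w)$ with $1\le l=2k-v-2w\le2k-B\lambda_n$. If $v\ge Y$ or $v+w=k$, then $v\ge1$ and
\[
\frac{E_{k,k}(v,w)}{E_{k,k-1}(v-1,w)}\le\frac{k(k-v-w+1)}{nv}\le\max\Bigl(\frac{\lambda_n}Y,\frac kn\Bigr).
\]
If $v+w<k$ and $w\ge k/3$, then
\[
\frac{E_{k,k}(v,w)}{E_{k,k-2}(v,w-1)}\le\frac{2\lambda_n}w=o(\eta_{k-2}).
\]
In the remaining case $v<Y$ and $(B\lambda_n-Y)/2\le w<k/3$, so
\[
\frac{E_{k,k}(v,w)}{E_{k,k-1}(v+1,w-1)}\le\frac{(v+1)k}{w(k-v-w)}\le\frac{2Y}w .
\]
Again the comparisons are injective and preserve $l$. Choosing first $Y$ and then $B$, we get $[p_k^2]_l\le\frac12\delta[W]_l$ from \eqref{Wlow}.
\end{proof}

\subsection{The upper bound in Theorem \ref{main1}}

Take $k$ from Lemma \ref{param}(b) or (c), and $s_0=s$. Fix a polynomial $g$ as in Lemma \ref{dense}. In case (b) of the theorem assume also that $ug_0+g_1>0$. We use
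\[
f=PDg=\frac{P^2g}{t-s}.
\]
Condition (A1) holds for large $n$, because $g>0$ on $[-b,s]$.

We have $f(1)\sim\pi_k^2g(1)$, $\int PD=\gamma h_{k-1}$ and $\int P^2=(\beta_k+\gamma^2)h_{k-1}$. By Lemma \ref{asym}, $\int t^2P^2=o(\int P^2)$. Hence
\[
f_0=g(s)\int PD+\int P^2\,\frac{g(t)-g(s)}{t-s}=h_k\bigl(u_ng_0+g_1+o(1+|u_n|)\bigr)>0,
\]
and
\begin{equation}\label{value}
\frac{f(1)}{f_0}\sim\frac{r_k\,g(1)}{u_ng_0+g_1}.
\end{equation}

It remains to check (A2) for $l\ge1$. Write $PD=W-V$, where $V=\gamma_-p_{k-1}D$. Since $tp_k\succeq\beta_kp_{k-1}$, we have $(\gamma_-/\beta_k)\,tW\succeq V\succeq0$. The ratio $\gamma_-/\beta_k$ is bounded. Thus
\[
f\succeq g_0W+\Bigl(g_1-\frac{\gamma_-}{\beta_k}g_0\Bigr)tW-C\sum_{i=2}^{1+\deg g}t^iW .
\]
If $q=2$, the factor in front of $tW$ has a positive limit, by the choice of $g$, and we apply Lemma \ref{low}(a). If $q\ge3$, this factor is bounded, and we apply both parts of Lemma \ref{low}. With $\delta$ small we obtain $f_l\ge0$ for $1\le l\le2k-C'$, where $C'$ is a constant.

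Finally, let $l=2k-1+r$ with $r\le\deg g$ fixed. By \eqref{logp}, $f/p_l$ tends to $t^{-r}g(t)e^{\lambda\varphi(1/t)}$ uniformly on $|t|=1$. So the quotient of $f$ by $p_l$ tends to $\sum_{i\ge0}c_{r+i}(g)t^i$, which has the same degree and positive coefficients. Lemma \ref{quot} gives $f_l\ge0$ for large $n$.

Now \eqref{value} and Lemmas \ref{param} and \ref{dense} give the upper bounds in Theorem \ref{main1}. \qed

\subsection{The upper bound in Theorem \ref{main2}}

Here $\lambda_n\to\infty$ and $\lambda_n=o(k)$. Take $s_0=\xi_k\ge s$, so that $\gamma=0$ and $W=p_k^2/(t-\xi_k)$. Fix $\varepsilon\in(0,1/4)$. Let $g^*$ be the polynomial of Lemma \ref{lag} for the parameter $(1-\varepsilon)\lambda_n$. Put
\[
N=2\lceil\varepsilon\lambda_n\rceil,\qquad g=g^*\cdot(1+t/\varepsilon^2)^N,\qquad f=Wg .
\]
Then $\deg g\le5\lambda_n$. Condition (A1) holds because $g\ge0$ on $\mathbb R$.

The second factor of $g$ makes its first Taylor coefficients positive. Indeed, write $\ln g=\sum\ell_it^i/i$. Since the zeros of $g^*$ have modulus $1$, we have $\ell_1\ge N\varepsilon^{-2}/2$ and $|\ell_i|\le2N\varepsilon^{-2i}$. Lemma \ref{expo} with $\theta=4\varepsilon^{-2}$ gives $g_i>0$ for $i\le\varepsilon\lambda_n/24$. Also $g_0=1$, $g_1\ge1$ and $\|g\|_1\le C^{\lambda_n}$. Fix $\delta$ so small that
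\[
\sum_{i>\varepsilon\lambda_n/24}|g_i|\,\delta^{i-1}\le\frac12
\]
for large $n$. By Lemma \ref{low}(a),
\[
f_l\ge\tfrac12[(1+t)W]_l\ge0\qquad\text{for }0\le l\le2k-(B+5)\lambda_n .
\]
In particular $f_0\ge h_k/2$.

The remaining indices satisfy $l=(2+o(1))k$. Put $z=1/t$. By \eqref{logp},
\[
\frac f{p_l}=\frac{t^{2k-1-l}}{1-\xi_kz}\cdot g(t)e^{(1-\varepsilon)\lambda_n\varphi(z)}\cdot e^{\lambda_n(\varepsilon\varphi(z)+\psi(z))},
\]
where $\psi$ is a real power series with $\psi(0)=0$ which tends to $0$ on every fixed disc, uniformly in $l$. If $q=2$, then $\psi$ is even. The first two factors have non-negative Laurent coefficients. Only the first $O(\lambda_n)$ coefficients of the third factor affect the polynomial part of $f/p_l$. These are non-negative by Lemma \ref{expo}, where $\theta$ can be any small constant. For $q\ge3$ we apply that lemma to $\lambda_n(\varepsilon az+\psi)$, and for $q=2$ we apply it in the variable $z^2$. So Lemma \ref{quot} completes the proof of (A2).

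Consequently $\LP_q(n,d)\le f(1)/f_0\le4r_kg(1)$, and
\[
\ln g(1)\le-\bigl(1-\varepsilon-2\varepsilon\ln(1+\varepsilon^{-2})-o(1)\bigr)\lambda_n .
\]
As $\varepsilon$ is arbitrary, the upper bound in \eqref{logLP} follows. \qed

\section{Asymptotic optimality}

\subsection{Division by two quasi-orthogonal polynomials}

We divide an arbitrary feasible polynomial by two polynomials with interlacing zeros. Condition (A1) nearly fixes the signs of the residues, and $f_0>0$ then bounds their total size.

Let $k\ge c\sqrt n$, $k=o(n)$ and $\gamma\to0$. Put
\[
\nu=\sqrt{k/n},\quad\Gamma=|\gamma|+\nu,\quad P_1=p_k+\gamma p_{k-1},\quad P_2=P_1+\Gamma p_{k-1}.
\]
Assume that no zero of $P_1$ exceeds $s$. The same then holds for $P_2$, and all zeros $\zeta$ of $P_1P_2$ satisfy $|\zeta|\le4\Gamma$.

Let $f$ satisfy (A1) and (A2), with $f(1)=1$. If $q\ge3$, we call all points $t(x)$ with integer $x\in[0,n]$ \emph{nodes}. If $q=2$, the nodes are those with $x$ even. In that case $Q_{n-l}=Q_l$ at the nodes, and we move each coefficient $f_l$ with $l>n/2$ to the index $n-l$. This keeps $f(1)$ and the values at the nodes, and does not decrease $f_0$. In both cases $s$ is a node, and consecutive nodes differ by at most $4/n$.

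Fix $\varepsilon\in(0,1]$ and put
\[
F=\sum_{l\le(2+\varepsilon)k}f_lQ_l,\qquad H(t)=\frac{\pi_k^2\,t\,F(t)}{P_1(t)P_2(t)}=\sum_{i\in\mathbb Z}H_it^i\quad(|t|>4\Gamma).
\]
Let $M(\rho)$ be the maximum of $|H|$ on $|t|=\rho$. For a zero $\zeta$ of $P_1P_2$, let $\Pi_\zeta=P_1P_2/(t-\zeta)$, and let $t_-<\zeta\le t_+$ be consecutive nodes. Note that $t_+\le s$.

\begin{lemma}\label{sep}
For large $n$, the zeros of $P_1P_2$ are simple and at least $c/(n\Gamma)$ apart, where $c$ depends only on $q$. Moreover, $|f(t_\pm)-F(t_\pm)|\le n^{-2}|\Pi_\zeta(t_\pm)|$ for each zero $\zeta$.
\end{lemma}

\begin{proof}
The zeros are the points where $y=p_k/p_{k-1}$ equals $-\gamma$ or $-\gamma-\Gamma$. Between two of them $y$ runs through an interval of length $\Gamma$ inside $[-2\Gamma,2\Gamma]$. There $0<y'\le Cn\Gamma^2$ by Lemma \ref{ric}. This proves the first assertion.

It follows that $|\Pi_\zeta(t_\pm)|\ge4^{-k}|\Pi_\zeta(\zeta)|$. By Lemma \ref{ric},
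\[
|\Pi_\zeta(\zeta)|=\Gamma\,y'(\zeta)\,p_{k-1}(\zeta)^2\ge\Gamma\max\bigl(h_{k-1},\,p_{k-1}(\zeta)^2\bigr).
\]
Here $h_{k-1}\ge(c\nu)^{2k}$, and $|p_{k-1}(\zeta)|\ge|\zeta/2|^{k-1}$ if $|\zeta|\ge6\nu$. With $\omega=|\zeta|+\nu$ we obtain $|\Pi_\zeta(t_\pm)|\ge(c\omega)^{2k}$.

Let $l>(2+\varepsilon)k$ be an index occurring in $f$. If $l\le10^{-4}n$, Lemma \ref{high}(a) gives
\[
|Q_l(t_\pm)|\le\max\bigl(8\omega,12\sqrt{l/n}\bigr)^l\le(C\omega)^{(2+\varepsilon)k},
\]
since the middle expression decreases with $l$. For larger $l$ the same bound follows from Lemma \ref{high}(b), because $k\ln(1/\nu)=o(n)$. As $\sum f_l=1$ and $\omega\to0$, the ratio in question is at most $(C\omega^\varepsilon)^k\le n^{-2}$.
\end{proof}

\begin{lemma}\label{key}
There is $C$, depending only on $q$, such that the following holds for large $n$. If $20\Gamma\le\rho\le1$ and $M=1+M(\rho)$, then
\begin{equation}\label{neg}
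|H_{-i}|\le CM(4\Gamma)^i\qquad(i\ge1),
\end{equation}
\begin{equation}\label{f0}
\beta_kr_kf_0\le\gamma H_0+\beta_kH_1+CM\bigl(|\gamma|\Gamma/\rho+\Gamma^3/\rho^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|H_i|\le M\rho^{-i}$. Write
\begin{equation}\label{pf}
\frac{\pi_k^2F}{P_1P_2}=G+\sum_\zeta\frac{A_\zeta}{t-\zeta},\qquad G=\sum_{i=0}^kH_{i+1}t^i .
\end{equation}
Then $H_{-i}=\sum A_\zeta\zeta^i$ for $i\ge0$. Let $A=\sum|A_\zeta|$, and let $S$ be the sum of the $A_\zeta$ over the zeros of $P_1$.

Multiply \eqref{pf} by $P_1P_2/h_{k-1}$ and integrate. By orthogonality, $\int\Pi_\zeta$ equals $(\gamma+\Gamma)h_{k-1}$ if $P_1(\zeta)=0$, and $\gamma h_{k-1}$ if $P_2(\zeta)=0$. Also $\int P_1P_2=(\beta_k+\gamma(\gamma+\Gamma))h_{k-1}$. By Lemma \ref{asym}, $|\int t^iP_1P_2|\le C(5\nu)^i\Gamma^2h_{k-1}$ for $i\le k$. Hence
\begin{equation}\label{ident}
\beta_kr_kf_0=\gamma H_0+\beta_kH_1+\Gamma S+O\bigl(M(|\gamma|\Gamma/\rho+\Gamma^3/\rho^2)\bigr).
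\end{equation}
Since $f_0>0$, this yields $-S\le CM$.

Put $\epsilon_\zeta=-1$ at the zeros of $P_1$ and $\epsilon_\zeta=1$ at those of $P_2$. On $[t_-,t_+]$ the polynomial $\Pi_\zeta$ has sign $-\epsilon_\zeta$. The function $U=\pi_k^2F/\Pi_\zeta$ satisfies $U(\zeta)=A_\zeta$. By (A1) and Lemma \ref{sep}, $\epsilon_\zeta U(t_\pm)\ge-n^{-2}$. By \eqref{pf}, on $[t_-,t_+]$ we have
\[
|U''|\le\frac{CM}{\rho^2}+C\sum_{\zeta'\ne\zeta}\frac{|A_{\zeta'}|}{(\zeta-\zeta')^2}.
\]
Linear interpolation gives $\epsilon_\zeta A_\zeta\ge-n^{-2}(1+2\max|U''|)$. We sum over the $2k$ zeros and use their separation to obtain
\[
A^-:=\sum_\zeta\max(-\epsilon_\zeta A_\zeta,0)\le C\Gamma^2(M+A).
\]
Therefore
\[
A=H_0-2S+2A^-\le CM+C\Gamma^2A .
\]
So $A\le CM$, which gives \eqref{neg}. Finally, $S\le A^-\le C\Gamma^2M$, and \eqref{f0} follows from \eqref{ident}.
\end{proof}

We shall combine Lemma \ref{key} with information on the unit circle. By \eqref{logp}, for $|t|=1$ and $l\le3k$,
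\begin{equation}\label{circle}
\frac{\pi_k^2\,t\,Q_l(t)}{P_1(t)P_2(t)}=t^{l-2k+1}\exp\Bigl(\Bigl(\frac{l^2}{2n}-\lambda_n\Bigr)\bigl(1-\varphi(1/t)\bigr)+o(\lambda_n)\Bigr).
\end{equation}

\subsection{The lower bound in Theorem \ref{main1}}

Take $k$ from Lemma \ref{param}(b) or (c), $\gamma$ from \eqref{gam}, and $\varepsilon=1$. The largest zero of $P_1$ is $s$. By \eqref{circle}, $M(1)=O(1)$.

It suffices to argue along a subsequence on which $f_{2k-1+r}$ has a limit $f^*_r\ge0$ for every $r\in\mathbb Z$. Then $\sum f_r^*\le1$. On $|t|=1$ define the absolutely convergent series
\[
g(t)=\sum_{i\in\mathbb Z}g_it^i=e^{\lambda(1-\varphi(1/t))}\sum_rf_r^*t^r .
\]
For fixed $i$, the $i$-th Laurent coefficient of \eqref{circle} is uniformly small when $|l-2k|$ and $n$ are large. Hence $H_i\to g_i$. By \eqref{neg} with $\rho=1$, we have $g_i=0$ for $i<0$, and $H\to g$ uniformly on compact subsets of $0<|t|<1$. Thus $g$ is a power series which satisfies (B2), and $g(1)\le1$.

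To check (B1), let $t$ be nodes tending to $t_0\in(-b,0)$. Choose a large constant $B$. For $3k<l\le Bk$ we have $Q_l(t)=O(|t|^l)$ by \eqref{logp}. For the indices $l>Bk$ occurring in $f$ we have $|Q_l(t)|\le|t|^{3k}$ by Lemma \ref{high}(b). So (A1) gives $F(t)\le o(t^{2k})$, while $P_1(t)P_2(t)\ge ct^{2k}$. As $t<0$, we get $H(t)\ge-o(1)$, and $g(t_0)\ge0$. By continuity $g$ is $\lambda$-admissible.

Inequality \eqref{f0} with $\rho=1$ now reads
\[
r_kf_0\le u_ng(0)+g'(0)+o(1+|u_n|).
\]
In case (a) we use $g(0)\le1/\Phi_q(\lambda)$ and $L_q(n,d)\sim r_k/u_n$. In case (b) we use $ug(0)+g'(0)\le1/\Lambda_q(\lambda,u)$. This gives the required lower bounds on $f(1)/f_0=1/f_0$. If $\deg f\le2k-1$, then $H_i=0$ for $i\ge1$. So $g$ is constant and $g(0)\le1$, which proves the last assertion of (a). \qed

\subsection{The lower bound in Theorem \ref{main2}}

Replacing $k$ by $k-1$ changes $\ln r_k$ by $O(\ln n)$. So we may assume that $\xi_k\le s$, and take $\gamma=0$ and $\Gamma=\nu$. Let $\rho=B\nu$ with a large constant $B$. By \eqref{f0},
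\begin{equation}\label{f0M}
r_kf_0\le C(1+M(\rho))/\rho .
\end{equation}
We may assume that $M(\rho)\ge1$, since otherwise \eqref{f0M} already gives the bound. By \eqref{neg}, the negative powers in $H$ contribute at most $M(\rho)/4$ on $|t|\ge\rho$. The maximum principle for the remaining polynomial gives $M(2\rho)\ge M(\rho)/2$.

Let $\widetilde M$ be the maximum modulus function of $H(t)e^{\lambda_n\varphi(t)}$. Since $|\varphi(t)|\le|t|$ in the unit disc,
\[
\ln\widetilde M(2\rho)-\ln\widetilde M(\rho)\ge-\ln2-3\lambda_n\rho .
\]
Hadamard's three circles theorem now gives
\[
\ln\widetilde M(1)\ge\ln\widetilde M(\rho)-(1+5\lambda_n\rho)\ln(1/\rho)\ge\ln M(\rho)-O(\ln n)-o(\lambda_n).
\]
On $|t|=1$ we have $\operatorname{Re}\varphi(t)=\operatorname{Re}\varphi(1/t)\in[-1,1]$. After multiplication by $e^{\lambda_n\varphi(t)}$, the logarithm of the modulus of \eqref{circle} is therefore
\[
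\lambda_n+\Bigl(\frac{l^2}{2n}-2\lambda_n\Bigr)\bigl(1-\operatorname{Re}\varphi(t)\bigr)+o(\lambda_n)\le(1+5\varepsilon+o(1))\lambda_n
\]
for $l\le(2+\varepsilon)k$. As $\sum f_l=1$, the same bound holds for $\ln\widetilde M(1)$. By \eqref{f0M},
\[
\ln(r_kf_0)\le(1+5\varepsilon+o(1))\lambda_n+O(\ln n),
\]
with an implied constant independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, Theorem \ref{main2} is proved. \qed

\section{Values of the limit function}

Define $\sigma_r$ by $\sum_{r\ge0}\sigma_rz^r=e^{-\lambda\varphi(z)}/(1-z)$, and put $\sigma_{-1}=0$. These numbers play the role of the test functions of \cite{BD}. We have $\Theta_r(1)=\sigma_r$ and $\Theta_r(0)=\sigma_r-\sigma_{r-1}$. So \eqref{theta} gives, for every real $\theta$,
\begin{equation}\label{test}
g(1)-\theta g(0)=\sum_{r\ge0}c_r(g)\bigl((1-\theta)\sigma_r+\theta\sigma_{r-1}\bigr).
\end{equation}

\begin{theorem}\label{binary}
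Formula \eqref{poisson} holds for every $\lambda>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{dense} we may consider only polynomials with $g(0)=1$. Passing to the even part preserves (B2) and does not increase $g(1)$. For even $g$, condition (B2) implies (B1). So let $g=\sum_{i\le2\ell}g_{2i}t^{2i}$, where the top coefficients may vanish. Then
\[
g(t)e^{\lambda/t^2}=\sum_{x\ge0}\frac{\lambda^{x-2\ell}}{x!}R(x)\,t^{4\ell-2x},\qquad R(x)=\sum_ig_{2i}\lambda^i(2\ell-i)!\binom x{2\ell-i}.
\]
Here $R$ is an arbitrary monic polynomial of degree $2\ell$. Condition (B2) says that $R\ge0$ on $\mathbb Z_{\ge0}$, and $g(1)=\lambda^{-2\ell}\,\mathbb ER(X)$.

For fixed $\ell$ the sublevel sets of this problem are compact, so the minimum is attained at an extreme point $R$. Such an $R$ has $2\ell$ distinct zeros in $\mathbb Z_{\ge0}$. Otherwise it could be perturbed in both directions by a polynomial of smaller degree which vanishes at all these zeros. The sign condition forces every maximal run of consecutive zeros not containing $0$ to have even length. The total number is even, so the zeros split into pairs $\{x_i,x_i+1\}$. Conversely, every product of such pairs is non-negative on the integers.
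\end{proof}

\begin{example}\label{ex}
For $1\le\lambda\le2$ we have
\[
\Phi_2(\lambda)=1-\frac2\lambda+\frac2{\lambda^2}.
\]
This value, call it $\theta$, is given by $R=(x-1)(x-2)$. For the converse we apply \eqref{test} to even $g$. The brackets for $r=0,2,4,6,8$ are
\[
1-\theta,\quad\frac{2-\lambda}\lambda,\quad0,\quad\frac{\lambda^2-4\lambda+6}6,\quad\frac{(2-\lambda)(\lambda^2-3\lambda+6)}{12},
\]
and all are non-negative. The later ones are convex combinations of the sums $\sum_{i\le m}(-\lambda)^i/i!$ with $m\ge4$, which are positive for $\lambda\le2$. In particular, if $n/2-d\sim2^{1/4}n^{3/4}$ and $d$ is as in Theorem \ref{main1}(a), then Delsarte's bound is asymptotically one half of Levenshtein's.
\end{example}

\begin{theorem}\label{thr}
We have $\Phi_q(\lambda)=1$ for $0<\lambda\le\lambda^*_q$ and $\Phi_q(\lambda)<1$ for $\lambda>\lambda^*_q$, where
\[
\lambda^*_2=1,\qquad\lambda^*_3=4-2\sqrt2,\qquad\lambda^*_q=\frac{q-1}{q-2}\quad(q\ge4).
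\]
\end{theorem}

\begin{proof}
The choice $g=1$ gives $\Phi_q\le1$. The numbers $\sigma_1=1-a\lambda$ and $\sigma_2=1-\lambda+a^2\lambda^2/2$ are both non-negative exactly when $\lambda\le\lambda_q^*$. In that case the identity
\[
\sum_r\sigma_rz^r=(1+\sigma_1z)\exp\Bigl(\sigma_2z^2+\sum_{i\ge3}\frac{1+(-\sigma_1)^i}i\,z^i\Bigr)
\]
shows that all $\sigma_r$ are non-negative. Then \eqref{test} with $\theta=1$ gives $\Phi_q(\lambda)=1$.

Let $\lambda>\lambda_q^*$. For $q=2$ use $R=(x-1)(x-2)$. For $q\ge3$ choose $r\in\{2,3\}$ with $\sigma_{r-1}<0$. By \eqref{erec}, $ie_i\ge a\lambda e_{i-1}$, and hence $e_{i+1}\le(a\lambda+2b/a)e_i$. By \eqref{theta}, $g=1+\varepsilon\Theta_r$ is then admissible for small $\varepsilon>0$, and $g(1)-g(0)=\varepsilon\sigma_{r-1}<0$.
\end{proof}

\begin{remark}
Outside the ranges of Example \ref{ex} and Theorem \ref{thr} we do not have a closed form for $\Phi_q$. Lemma \ref{lag} determines it up to a factor $O(1+\lambda)$. Theorems \ref{main1} and \ref{main2} are asymptotic, and do not identify an optimal polynomial for a given length.
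\end{remark}

\begin{thebibliography}{99}

\bibitem{AG} O. Alrabiah, V. Guruswami, Binary code rate bounds via classical--quantum channels, arXiv:2608.09347, 2026.

\bibitem{Barg} A. Barg, Comments on the recent improvements of the MRRW bounds, arXiv:2609.01860, 2026.

\bibitem{BJ} A. Barg, D. Jaffe, Numerical results on the asymptotic rate of binary codes, in \emph{Codes and Association Schemes}, DIMACS Series 56, AMS, 2001, 25--32.

\bibitem{BD} P. Boyvalenkov, D. Danev, On linear programming bounds for codes in polynomial metric spaces, \emph{Probl. Inform. Transm.} 34, 1998, 108--120.

\bibitem{BDS} P. Boyvalenkov, D. Danev, M. Stoyanova, Refinements of Levenshtein bounds in $q$-ary Hamming spaces, arXiv:1801.01982, 2018.

\bibitem{Del} P. Delsarte, An algebraic approach to the association schemes of coding theory, \emph{Philips Res. Rep. Suppl.} 10, 1973.

\bibitem{Lev95} V. I. Levenshtein, Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces, \emph{IEEE Trans. Inform. Theory} 41, 1995, 1303--1321.

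\bibitem{Lev} V. I. Levenshtein, Universal bounds for codes and designs, in \emph{Handbook of Coding Theory}, Elsevier, 1998, 499--648.

\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey, L. R. Welch, New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities, \emph{IEEE Trans. Inform. Theory} 23, 1977, 157--166.

\bibitem{NS} M. Navon, A. Samorodnitsky, On Delsarte's linear programming bounds for binary codes, \emph{Proc. 46th IEEE FOCS}, 2005.

\bibitem{OAI} OpenAI, Ten advances in mathematics and theoretical computer science, manuscript, 2026.

\bibitem{Sal} A. Salmon, The rate of the Delsarte bound for binary codes and spheres, arXiv:2610.21263, 2026.

\bibitem{Sam} A. Samorodnitsky, On the optimum of Delsarte's linear program, \emph{J. Combin. Theory Ser. A} 96, 2001, 261--287.

\end{thebibliography}

\end{document}
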